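# Optimal decay of projected gradients in nonmonotone spectral projected gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Liu and Yang proved that the two nonmonotone spectral projected gradient (SPG) methods on a closed convex set drive their stationarity measures to zero, provided that $\nabla f$ is uniformly continuous and the function values do not tend to $-\infty$. We give the optimal quantitative form of this theorem. For every modulus of continuity of $\nabla f$ on a convex set containing the iterates and trial points, we bound the total number of iterates at which the measure exceeds $\varepsilon$. Examples in dimension at most three, run with the actual spectral steps, attain the bound up to constants that depend only on the parameters of the method (for the second method, when the memory is at least two). For $\nu$-Hölder gradients this determines the least $p$ for which the measures are always $p$-summable, and $p$ grows exponentially with the memory if $\nu<1$. For $L$-Lipschitz gradients it determines the exact power of $L$ in the bound on the sum of their squares. For the first method we can also drop either the lower safeguard on the spectral step or, when the line searches terminate, the convexity of the feasible set.

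*Keywords:* Nonmonotone line search; Spectral projected gradient; Modulus of continuity; Worst-case analysis

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable and let $\Omega\subseteq R^n$ be nonempty and closed. We consider the problem
$$\min\{f(x):x\in\Omega\}.\tag{1}$$
When projections onto $\Omega$ are cheap, a standard approach is the gradient projection method [5,10,15]. For convex $\Omega$, Birgin, Martínez and Raydan [3,4] combined it with the spectral step of Barzilai and Borwein [2] and with the line search of Grippo, Lampariello and Lucidi [12], which compares a trial value with the largest of the last $M$ function values. They obtained two SPG methods. Algorithm 1 searches along the projection arc, and Algorithm 2 along a feasible direction $d_k$. Let $\pi_k$ denote the norm of the projected gradient at $x_k$ for the first method, and $|\langle\nabla f(x_k),d_k\rangle|^{1/2}$ for the second.

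Wang, Liu and Yang [19, Theorems 3.1 and 3.2, Corollary 3.2] analysed these methods without boundedness assumptions. They showed that if $\nabla f$ is uniformly continuous, then $f(x_k)\to-\infty$ or $\pi_k\to0$. Their proof gives no estimate. For unconstrained problems with a Lipschitz gradient, a result of this kind is due to Dai [8].

Later work on this line search has gone in three directions. The first concerns the stationarity of cluster points for nonconvex sets and composite objectives [13,14,17]. The second concerns convergence of the iterates under the Kurdyka–Łojasiewicz property [13,16,18]. The third bounds the time needed to reach the *first* approximately stationary iterate [7,11], and so controls only $\min_{j\le k}\pi_j$. The estimate closest to ours is that of Jia and Wang [13, Proposition 5.1]. For a locally Lipschitz gradient and iterates in a bounded set, they bound each step by a multiple of the square root of the decrease of the reference value over $M$ iterations.

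The quantitative content of the statement $\pi_k\to0$ is the *total* number of indices with $\pi_k>\varepsilon$. In this paper we determine its worst case, up to constants, for every modulus of continuity. We assume that the line searches terminate, that the modulus is valid on a convex set containing the iterates and trial points, and that $f(x_k)\not\to-\infty$.

Two special cases show the form of the answer. If $\nabla f$ is $\nu$-Hölder, then $\sum\pi_k^p<\infty$. If $\nabla f$ is $L$-Lipschitz with $L\ge1$, then $\sum_{k>M}\pi_k^2\le CL^\kappa(f(x_0)-\inf_\Omega f)$. With
$$\mu=\frac{1+\nu}{2},\qquad \chi_m=\min_{0\le i\le m}\max\{\nu^i,\mu^{m-i}\},$$
and with $\alpha_{\min}$ denoting the lower safeguard on the spectral step, the exponents are as follows.

| Case | Setting | $p$ | $\kappa$ |
|---|---|---|---|
| (I) | Algorithm 1, $\Omega$ closed, $\alpha_{\min}>0$ | $2/(\nu\mu^{M-1})$ | $M+1$ |
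| (II) | Algorithm 1, $\Omega$ closed and convex, $\alpha_{\min}\ge0$ | $2/(\nu\chi_M)$ | $2+\lfloor 2M/3\rfloor$ |
| (III) | Algorithm 2, $\Omega$ closed and convex, $\alpha_{\min}>0$, $M\ge2$ | $2/(\nu\chi_{M-2})$ | $2+\lfloor 2(M-2)/3\rfloor$ |

None of these exponents can be lowered, and in case (III) this is already so for $\Omega=R^2$. For $M=10$ and $\nu=1/2$ the three values of $p$ are about $53.3$, $30.0$ and $16.9$. For monotone gradient descent without constraints, the exponent $1+1/\nu=3$ suffices (cf. [20]). Cases (I) and (II) also extend the qualitative theorem of [19], to nonconvex sets and to spectral steps with no lower safeguard, respectively.

The upper bounds combine two known ideas. A small step can be propagated forwards, as in [8,19], or backwards, as in [12,13]. The two propagations lose accuracy at different rates, and on a convex set the worst iterate lies where the two estimates meet. The lower bounds show that nothing else restricts the method. As in [6], they are obtained by prescribing the iterates and then interpolating. To our knowledge, the bounds for a general modulus and the matching lower bounds are new.

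Section 2 collects notation and lemmas. Section 3 contains the convergence theorems, and Section 4 proves that they are sharp. Section 5 comments on their scope.

## 2. Definitions and lemmas

The norm is Euclidean. We write $P_\Omega(x)$ for the set of points of $\Omega$ nearest to $x$, and $T_\Omega(x)$ for the Bouligand tangent cone. For $x\in\Omega$ let
$$\pi(x)=\max\{-\langle\nabla f(x),v\rangle: v\in T_\Omega(x),\ \|v\|\le1\}.$$
This is the norm of any projection of $-\nabla f(x)$ onto $T_\Omega(x)$. For convex $\Omega$ it is the quantity $\|\nabla_\Omega f(x)\|$ of [5,19].

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. Every uniformly continuous map on a convex set admits one: add $t$ to the least concave majorant of its modulus of continuity. Write $\varphi^{[i]}$ for the $i$-fold composition of $\varphi$, with $\varphi^{[0]}(t)=t$, and define
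$$\theta(t)=\sqrt{t\,\omega(t)},\qquad S_m(t)=\max_{0\le i\le m}\min\{\omega^{[i]}(t),\theta^{[m-i]}(t)\}.$$
Then $\theta\le\omega$. Each function $\varphi$ among $\omega,\theta,S_m$ and their compositions is an increasing bijection of $[0,\infty)$, and
$$\varphi(t)\ge t,\qquad \varphi(ct)\le c\,\varphi(t)\quad(c\ge1).\tag{2}$$
In particular $\omega(t)/t$ is nonincreasing. We use (2) freely to move constants out of these functions.

**Lemma 2.1.** *Let $x\in\Omega$, $g=\nabla f(x)$, $\lambda>0$, $y\in P_\Omega(x-\lambda g)$, $s=y-x$ and $\delta=-\langle g,s\rangle$. Then:*

1. $\delta\ge\|s\|^2/(2\lambda)$;
2. *if $\lambda'>\lambda$ and $y'\in P_\Omega(x-\lambda'g)$, then $\|y'-x\|\ge\|s\|$;*
3. $\pi(y)\le\|s\|/\lambda+\|\nabla f(y)-g\|$;
4. *if $\Omega$ is convex, then $\langle g+s/\lambda,z-y\rangle\ge0$ for all $z\in\Omega$, and $\|s\|^2/\lambda\le\delta\le\pi(x)\|s\|$.*

**Proof.** The point $y$ minimizes $\langle g,z-x\rangle+\|z-x\|^2/(2\lambda)$ over $z\in\Omega$. Comparison with $z=x$ gives the first assertion. Adding the optimality inequalities of $y$ and $y'$, each tested at the other point, gives the second. The first-order condition $\langle g+s/\lambda,v\rangle\ge0$ for $v\in T_\Omega(y)$ gives the third. For convex $\Omega$ we have $z-y\in T_\Omega(y)$ and $s\in T_\Omega(x)$, which gives the last. □

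**Lemma 2.2** (*Whitney–Glaeser [9]; see [1, Theorem 1.1]*). *Let $E\subseteq R^n$, and let $f_z\in R$ and $G_z\in R^n$ satisfy, for all $z,z'\in E$,*
$$\|G_{z'}-G_z\|\le K\omega(\|z'-z\|),\qquad |f_{z'}-f_z-\langle G_z,z'-z\rangle|\le K\theta(\|z'-z\|)^2.\tag{3}$$
*Then there is $F\in C^1(R^n)$ with $F(z)=f_z$ and $\nabla F(z)=G_z$ on $E$, and $\|\nabla F(x)-\nabla F(y)\|\le c_nK\omega(\|x-y\|)$ on $R^n$. The constant $c_n$ depends only on $n$.*

**Lemma 2.3.** *Suppose in addition that $\inf_E f_z>-\infty$ and that, for some $\tau>0$ and all $z,z'\in E$,*
$$\|G_z\|\le K\omega(\tau),\qquad |f_{z'}-f_z|\le K\omega(\tau)\|z'-z\|.\tag{4}$$
*Then, with a larger $c_n$, we can also require $\|\nabla F\|\le c_nK\omega(\tau)$ and $F\ge\inf_Ef_z-c_nK\theta(\tau)^2$ on $R^n$.*

**Proof.** The function $\phi(x)=\inf_{z\in E}\{f_z+K\omega(\tau)\|x-z\|\}$ extends the values $f_z$, has the same infimum, and is $K\omega(\tau)$-Lipschitz. Add to $E$ a maximal set of points at distance at least $\tau$ from $E$ and from each other. Give these points the values of $\phi$ and zero gradients. Every pair containing a new point satisfies (3) with $2K$, so Lemma 2.2 applies. Every point of $R^n$ is within $\tau$ of the enlarged set, which gives the two bounds. □

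## 3. Convergence properties

We first recall the methods [3, Algorithms 2.1 and 2.2]. Their parameters are an integer $M\ge1$ and numbers $\gamma\in(0,1)$, $0<\sigma_1\le\sigma_2<1$ and $0\le\alpha_{\min}\le\alpha_0\le\alpha_{\max}<\infty$, with $\alpha_0>0$. Start from $x_0\in\Omega$ and put
$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad R_k=\max_{0\le j\le\min\{k,M-1\}}f_{k-j}.$$
The trial points at iteration $k$ are the following.

- **Algorithm 1:** $x_+\in P_\Omega(x_k-\lambda g_k)$, beginning with $\lambda=\alpha_k$.
- **Algorithm 2** ($\Omega$ convex): $x_+=x_k+\lambda d_k$, where $d_k=P_\Omega(x_k-\alpha_kg_k)-x_k$, beginning with $\lambda=1$.

If
$$f(x_+)\le R_k+\gamma\langle g_k,x_+-x_k\rangle,\tag{5}$$
then $x_{k+1}=x_+$ and $\lambda_k=\lambda$. Otherwise $\lambda$ is replaced by a number in $[\sigma_1\lambda,\sigma_2\lambda]$. Let
$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad t_k=\|s_k\|,\qquad \delta_k=-\langle g_k,s_k\rangle.$$
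If $\langle s_k,y_k\rangle\le0$, then $\alpha_{k+1}=\alpha_{\max}$. Otherwise $\alpha_{k+1}$ is the projection of $t_k^2/\langle s_k,y_k\rangle$ onto $[\alpha_{\min},\alpha_{\max}]$. We use no stopping test. Recall that $\pi_k=\pi(x_k)$ for Algorithm 1 and $\pi_k=|\langle g_k,d_k\rangle|^{1/2}$ for Algorithm 2.

Throughout this section we assume the following.

**(A)** *Every line search terminates. There are a modulus $\omega$ and a convex set $U$, containing the iterates and the last rejected trial point of each iteration that has one, such that $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ on $U$.*

Termination is automatic for convex $\Omega$ [3]. The statements in [19] mention only the iterates, but their proofs also apply uniform continuity on the segment to the last rejected point. Assumption (A) makes this explicit. It implies
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\theta(\|y-x\|)^2\qquad(x,y\in U).\tag{6}$$

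For the three cases of the introduction, define
$$S=\theta^{[M-1]}\ \text{ in (I)},\qquad S=S_M\ \text{ in (II)},\qquad S=S_{M-2}\ \text{ in (III)},\qquad W=\omega\circ S.$$
The positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters of the algorithm. They do not depend on $f,\Omega,\omega,n$ or $k$.

By Lemma 2.1, both algorithms satisfy $t_k^2\le2\alpha_{\max}\delta_k$. Hence (5) gives $f_{k+1}\le R_k$, and $R_k$ decreases to a limit $f_{\max}\ge-\infty$. Set
$$r_k=(R_{k-M-1}-R_{k+M})^{1/2}\qquad(k>M).$$
The first lemma is the backward argument of [12,13], carried out for a general modulus.

**Lemma 3.1.** *For either algorithm, let $k>M$ and $h\in\{k-1,k\}$. There are indices $1\le a\le h<b\le a+M$ such that*
$$t_{a-1}\lesssim r_k,\qquad t_h^2+\delta_h+(R_{k-M-1}-f_{h+1})\lesssim\theta^{[b-1-h]}(r_k)^2.$$

**Proof.** Let $b$ be the least index greater than $h$ with $f_b\ge R_{k+M}$. Since $R_{h+M}\ge R_{k+M}$, it exists and $b\le h+M$. Choose $a\in[b-M,b-1]$ with $f_a=R_{b-1}$. Then $f_a\ge R_{k+M}$, so $a\le h$ by the choice of $b$. Also $a\ge k-M\ge1$.

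For $j\ge k-M-1$ put $e_j=R_{k-M-1}-f_j\ge0$. Then $e_a,e_b\le r_k^2$. For $j\ge k-M$, (5) and (6) give
$$t_{j-1}^2\lesssim\delta_{j-1}\le e_j/\gamma,\qquad e_{j-1}\le e_j+\theta(t_{j-1})^2\lesssim\theta(\sqrt{e_j})^2.$$
The first relation at $j=a$ bounds $t_{a-1}$. Applying the second $b-1-h\le M-1$ times gives $\sqrt{e_{h+1}}\lesssim\theta^{[b-1-h]}(r_k)$. The first relation at $j=h+1$ completes the proof. □

In the next lemma the spectral formula takes the place of the lower safeguard.

**Lemma 3.2.** *In cases* (I) *and* (II), *$t_k/\lambda_k\lesssim\omega(t_k)$ for all $k$. In case* (II) *the constant does not depend on $\alpha_{\min}$.*

**Proof.** We may assume $t_k>0$. Suppose that iteration $k$ backtracks. Let $y'$ be its last rejected point, obtained with $\psi\in(\lambda_k,\lambda_k/\sigma_1]$, and let $t'=\|y'-x_k\|$. Lemma 2.1(2) gives $t'\ge t_k$. The failure of (5), together with $R_k\ge f_k$, (6) and Lemma 2.1(1), gives
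$$(1-\gamma)\frac{t'^2}{2\psi}\le(1-\gamma)\langle g_k,x_k-y'\rangle<t'\omega(t').$$
Since $\omega(t)/t$ is nonincreasing,
$$\frac{t_k}{\lambda_k}\le\frac{2\,\omega(t_k)}{\sigma_1(1-\gamma)}.\tag{7}$$
If there is no backtracking and $\alpha_{\min}>0$, then $t_k/\lambda_k\le\omega(t_k)/\alpha_{\min}$. This settles case (I).

In case (II), put $K=\max\{1/\alpha_0,\,2/(\sigma_1(1-\gamma))\}>2$, and call $j$ *regular* if $t_j/\lambda_j\le K\omega(t_j)$. Suppose that $j$ is not regular. By (7), iteration $j$ does not backtrack, and $\lambda_j=\alpha_j<\alpha_0\le\alpha_{\max}$. Hence $j\ge1$ and $\langle s_{j-1},y_{j-1}\rangle>0$, and the spectral formula yields
$$\frac{\omega(t_{j-1})}{t_{j-1}}\ge\frac1{\alpha_j}>\frac{2\omega(t_j)}{t_j}\ge\frac{\omega(t_j/2)}{t_j/2}.$$
Therefore $t_{j-1}<t_j/2$.

Now suppose that $k$ is not regular, and let $j<k$ be the last regular index before it. Such an index exists because $0$ is regular. By the preceding paragraph, $t_j+\dots+t_{k-1}\le t_k$. The vector $v=g_j+s_j/\lambda_j$ therefore satisfies $\|v-g_i\|\le(K+1)\omega(t_k)$ for $j<i\le k$. By Lemma 2.1(4), $\langle v,x_{k+1}-x_{j+1}\rangle\ge0$. Thus
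$$\frac{t_k^2}{\lambda_k}\le\sum_{i=j+1}^k\delta_i\le\sum_{i=j+1}^k\langle v-g_i,s_i\rangle\le2(K+1)\,t_k\,\omega(t_k).\qquad\square$$

**Theorem 3.1.** *Let $\{x_k\}$ be generated by Algorithm 1 and let* (A) *hold. In cases* (I) *and* (II),
$$\pi_k\le C\,W(r_k)\qquad\text{for all }k>M.\tag{8}$$
*In case* (II), *$C$ does not depend on $\alpha_{\min}$, which may be zero.*

**Proof.** Lemmas 2.1(3) and 3.2 give $\pi_{j+1}\lesssim\omega(t_j)$ for all $j$. It is therefore enough to show that $t_{k-1}\lesssim S(r_k)$. Apply Lemma 3.1 with $h=k-1$. Since $b-1-h\le M-1$, case (I) follows at once.

In case (II), Lemma 2.1(4) gives $t_{j+1}\le\alpha_{\max}\pi_{j+1}\lesssim\omega(t_j)$. Put $i=h-a+1\in[1,M]$. Starting from $t_{a-1}\lesssim r_k$, we obtain $t_h\lesssim\omega^{[i]}(r_k)$. Since $b-1-h\le M-i$, Lemma 3.1 also gives $t_h\lesssim\theta^{[M-i]}(r_k)$. Hence $t_h\lesssim S_M(r_k)$. □

**Theorem 3.2.** *Let $\{x_k\}$ be generated by Algorithm 2 and let* (A) *hold. Then* (8) *holds in case* (III). *With $M=1$ and the other assumptions of that case, it holds with $W=\omega$.*

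**Proof.** Here $t_j=\lambda_j\|d_j\|$ and $\delta_j=\lambda_j\pi_j^2$, and Lemma 2.1(4) gives $\|d_j\|\lesssim\pi_j$. If $\lambda_j<1$, the last rejected value $\psi\le\lambda_j/\sigma_1$ satisfies $(1-\gamma)\psi\pi_j^2<\theta(\psi\|d_j\|)^2$ by (6). It follows that
$$\pi_j\lesssim\omega(t_j)\qquad\text{if }\lambda_j<1.\tag{9}$$
Thus, for every $j$, we have $\|d_j\|\lesssim\omega(t_j)$ and $(1-\lambda_j)\pi_j^2\lesssim\omega(t_j)^2$.

Put $z_j=x_j+d_j$. By Lemma 2.1(4), $\langle g_j+d_j/\alpha_j,z_{j+1}-z_j\rangle\ge0$. Consequently
$$\begin{aligned}\pi_{j+1}^2&=-\langle y_j,d_{j+1}\rangle+\langle g_j,x_{j+1}-z_j\rangle+\langle g_j,z_j-z_{j+1}\rangle\\&\le\omega(t_j)\|d_{j+1}\|+(1-\lambda_j)\pi_j^2+\|d_j\|(\|d_j\|+\|d_{j+1}\|)/\alpha_{\min}\\&\lesssim\omega(t_j)\pi_{j+1}+\omega(t_j)^2.\end{aligned}$$
Hence $t_{j+1}\lesssim\pi_{j+1}\lesssim\omega(t_j)$.

Apply Lemma 3.1 with $h=k$, and put $i=k-a\in[0,M-1]$. The recursion just proved gives $\pi_k\lesssim\omega(\omega^{[i]}(r_k))$. This settles $M=1$.

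For $M\ge2$, let $u=\theta^{[\max\{M-2-i,0\}]}(r_k)$. Since $b-1-k\le M-1-i$, Lemma 3.1 gives $\delta_k\lesssim\theta(u)^2$. We claim that $\pi_k\lesssim\omega(u)$.

- If $\lambda_k=1$, then $\pi_k^2=\delta_k\lesssim\omega(u)^2$.
- If $\lambda_k<1$ and $t_k\le u$, the claim follows from (9).
- If $t_k>u$, then $\pi_kt_k\lesssim\delta_k\lesssim u\,\omega(u)\le t_k\omega(u)$.

Therefore $\pi_k\lesssim\omega(\min\{\omega^{[i]}(r_k),u\})$. The minimum is at most $S_{M-2}(r_k)$. This includes $i=M-1$, where $u=r_k$. □

Let $N(\varepsilon)$ be the number of indices $k>M$ with $\pi_k>\varepsilon$, and let $\Delta=f(x_0)-f_{\max}$. Note that $\Delta\le f(x_0)-\inf_\Omega f$.

**Corollary 3.1.** *Let* (A) *hold in one of the cases* (I)–(III). *Either $f(x_k)\to-\infty$, or $\Delta<\infty$, $f(x_k)\to f_{\max}$, $\pi_k\to0$ and*
$$\sum_{k>M}\big[W^{-1}(\pi_k/C)\big]^2\le(2M+1)\Delta,\qquad N(\varepsilon)\le\frac{(2M+1)\Delta}{[W^{-1}(\varepsilon/C)]^2}.\tag{10}$$

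**Proof.** If $f_{\max}=-\infty$, then $f_k\le R_k\to-\infty$. Otherwise telescoping gives $\sum_{k>M}r_k^2\le(2M+1)\Delta$. Then (10) and $\pi_k\to0$ follow from (8), and Lemma 3.1 with $h=k-1$ gives $R_{k-M-1}-f_k\to0$. □

**Corollary 3.2.** *In the same setting suppose that $\Delta<\infty$, and let $p,\kappa$ be as in the introduction.*

1. *If $\nabla f$ is $\nu$-Hölder on $U$, $0<\nu\le1$, then $\sum_k\pi_k^p<\infty$.*
2. *If $\nabla f$ is $L$-Lipschitz on $U$, $L\ge1$, then $\sum_{k>M}\pi_k^2\le CL^\kappa\Delta$.*

**Proof.** For $\omega(t)=t+Lt^\nu$, the functions $\omega^{[i]}(t)$ and $\theta^{[i]}(t)$ have the exact orders $t^{\nu^i}$ and $t^{\mu^i}$ as $t\downarrow0$. Hence $W(t)$ has the exact order $t^{2/p}$. For $\omega(t)=Lt$ we have $\theta(t)=\sqrt L\,t$. Since $\max_{0\le i\le m}\min\{2i,m-i\}=\lfloor2m/3\rfloor$, we get $W(t)^2=L^\kappa t^2$. Now apply (10). □

**Remark 3.1.** In case (II), Lemma 2.1(4) gives $\delta_k/\lambda_k\le\pi_k^2$, so the quantity in [19, Theorem 3.1] is controlled as well. Moreover, (8) gives $\pi_k\to0$ whenever $R_k-R_{k+1}\to0$, even if $f(x_k)\to-\infty$.

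**Remark 3.2.** For Algorithm 2 the projected gradient itself need not tend to zero, contrary to [19, Corollary 3.5]. Take $f(u,w)=7u^2/4+w$ on $\Omega=R\times[0,\infty)$, with $x_0=(1,1)$, $M=2$, $\gamma=1/8$, $\alpha_0=\alpha_{\min}=1$, and backtracking by halving. By induction, $x_k=(u_k,w_k)=((-3/4)^k,2^{-k})$. Indeed, $w_k\le u_k^2$ gives $R_k<5u_k^2$, so the trial point $(-5u_k/2,0)$ is rejected. The half step lowers $f$ by $49u_k^2/64+w_k/2\ge\delta_k/8$ and is accepted. The spectral quotient is at most $4/7$, so $\alpha_{k+1}=1$. All iterates are interior points, and hence $\pi(x_k)\ge1$ for all $k$.

## 4. Sharpness of the estimates

The results above bound $\pi_k$ by $W$ applied to a square-summable sequence. We now show that every regularly decreasing square-summable sequence occurs in this way. Fix the parameters, with $\alpha_0=\alpha_{\max}$ in cases (I) and (II). Fix also any backtracking rule that uses only the points, values and gradients already computed.

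**Theorem 4.1.** *Fix one of the cases* (I)–(III) *and a modulus $\omega$. Let $\xi_m>0$ satisfy*
$$\xi_m/2\le\xi_{m+1}\le\xi_m,\qquad\sum_{m\ge0}\xi_m^2<\infty,\qquad S(\xi_0)\le1.$$
*There is a problem* (1) *belonging to that case, with $n\le3$, and with $\Omega=R^2$ in case* (III), *and there is $x_0\in\Omega$, such that:*

1. *$\nabla f$ is bounded and has modulus $C\omega$ on $R^n$;*
2. $f(x_0)-\inf_\Omega f\le C\big(\sum_m\xi_m^2+\theta(S(\xi_0))^2\big)$;
3. *every line search terminates, and for each even $m$ some $k\in[mM,(m+1)M]$ satisfies $\pi_k\ge cW(\xi_m)$.*

We call the indices $mM\le k<(m+1)M$ *block $m$*, and put
$$\tau_m=S(\xi_m),\qquad A=\alpha_{\max}+3/\alpha_{\max},\qquad\rho_m=A\sum_{j\ge m}\xi_j^2.$$
By (2), $\tau_m/2\le\tau_{m+1}\le\tau_m$. The following lemma reduces the interpolation conditions to conditions on consecutive iterates.

**Lemma 4.1.** *Let points $x_k$, numbers $f_k$ and vectors $G_k$ be given, with $s_k=x_{k+1}-x_k$ and $t_k=\|s_k\|>0$. Suppose that*

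(a) *$\sum_{k=i}^{j-1}t_k\lesssim\|x_j-x_i\|$ for $i<j$;*

(b) *$\|G_{k+1}-G_k\|\lesssim\omega(t_k)$ and $|f_{k+1}-f_k|+|\langle G_k,s_k\rangle|\lesssim\theta(t_k)^2$;*

(c) *in block $m$, $\max t_k\asymp\tau_m$ and $\|G_k\|\lesssim\omega(\tau_m)$.*

*Then these data satisfy* (3) *and* (4) *with $\tau=\tau_0$ and $K\lesssim1$.*

**Proof.** Let $i<j$ and $D=\sum_{k=i}^{j-1}t_k$. If $j-i\le2M$, then (b) gives $\|G_j-G_i\|\lesssim\omega(D)$. Otherwise, if $i$ is in block $m$, the whole of block $m+1$ lies between $i$ and $j$. Then $D\gtrsim\tau_m$, and (c) gives the same bound. For $l\in\{i,j\}$,
$$f_j-f_i-\langle G_l,x_j-x_i\rangle=\sum_{k=i}^{j-1}\big(f_{k+1}-f_k-\langle G_k,s_k\rangle+\langle G_k-G_l,s_k\rangle\big),$$
and the absolute value of this sum is $\lesssim D\omega(D)$. With (a), this proves (3). Condition (4) follows from (a), (c) and $|f_{k+1}-f_k|\lesssim\omega(\tau_0)t_k$. □

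**Proof of Theorem 4.1 in cases (I) and (II).** Write $\alpha=\alpha_{\max}$.

*Lengths and values.* For $k=mM+i-1$, $1\le i\le M$, let
$$\ell_k=\theta^{[M-i]}(\xi_m)\ \text{ in (I)},\qquad\ell_k=\min\{\omega^{[i]}(\xi_m),\theta^{[M-i]}(\xi_m)\}\ \text{ in (II)}.$$
In block $m$ these numbers lie in $[\xi_m,\tau_m]$, the last one is $\xi_m$, and $\ell_{k_m}=\tau_m$ for some index $k_m$. Within a block, $\ell_k\le\theta(\ell_{k+1})$. In case (II) we also have $\ell_{k+1}\le\omega(\ell_k)$ for all $k$. Set $f_0=\rho_0$ and
$$f_{k+1}=\rho_m-A\ell_k^2\qquad(k\text{ in block }m).\tag{11}$$
Then $f_{mM}=\rho_m$, $R_k=\rho_m$ in block $m$, and $|f_{k+1}-f_k|\le A\theta(\ell_k)^2$.

*The first two coordinates.* Let $z_0=0\in R^2$ and $z_{k+1}=z_k+(\ell_k,-h_k)$. For $k$ in block $m$ we make the following choices.

- In case (I): $h_k=1-\sqrt{1-\ell_k^2}\le\ell_k^2$, $q_k=\xi_m/2$, $b_k=(q_k,-1)$, and $Z$ is the closure of $\{z_j:j\ge0\}$.
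- In case (II): $h_k=0$, $q_k=\ell_k$, $b_k=(q_k,0)$, and $Z=R\times\{0\}$.

We claim that $P_Z(z_k+b_k)=\{z_{k+1}\}$. This is clear in case (II). In case (I), for $z=z_k+(X,-Y)$ put
$$Q(z)=\|z-z_k-b_k\|^2-\|b_k\|^2=X^2+Y^2-2Y-2q_kX.$$
For $z=z_j$ with $j\le k$ we have $X,Y\le0$, so $Q(z_j)\ge0$. Since $\ell_i^2+h_i^2=2h_i$ for all $i$, we have $Q(z_{k+1})=-2q_k\ell_k<0$. For $j>k+1$ the same identity gives $X^2+Y^2-2Y\ge2\ell_k(X-\ell_k)$, and hence
$$Q(z_j)\ge Q(z_{k+1})+2(\ell_k-q_k)\ell_{k+1}.$$
This inequality persists at a limit point of $\{z_j\}$, and the claim follows.

*The third coordinate.* For even $m$ let $\eta_m=\xi_{m+2}^2/(4\omega(\tau_0))\le\xi_{m+2}$, and set
$$\beta_{k_m}=-\eta_m,\qquad w_{k_m+1}=\eta_m,\qquad\beta_k=\omega(\tau_m)\quad(k_m<k\le k_{m+1}).$$
All other $\beta_k$ and $w_k$ are zero. Then $w_{k+1}$ is the projection of $w_k-\beta_k$ onto $[0,\tau_0]$. Define
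$$\Omega=Z\times[0,\tau_0],\qquad x_k=(z_k,w_k),\qquad G_k=(-b_k,\beta_k)/\alpha.$$
Then $P_\Omega(x_k-\alpha G_k)=\{x_{k+1}\}$ and $\ell_k\le t_k\le2\ell_k$. The third coordinate changes only in steps $k_m$ and $k_m+1$ with $m$ even. For these steps $2\eta_m\omega(\tau_0)\le\min\{\ell_k^2,\ell_kq_{k+1}\}$. Since $|\beta_k|\le\omega(\tau_0)$, we obtain for all $k$
$$0\le-\alpha\langle G_k,s_k\rangle=q_k\ell_k+h_k-\beta_k(w_{k+1}-w_k)\le3\ell_k^2,\tag{12}$$
$$\alpha\langle s_k,G_{k+1}-G_k\rangle=\ell_k(q_k-q_{k+1})+(w_{k+1}-w_k)(\beta_{k+1}-\beta_k)\le t_k^2.\tag{13}$$

*Interpolation.* In case (I), first subtract from the data the linear function $(u,v,w)\mapsto v/\alpha$. This removes the second component of $G_k$, does not lower the values, and changes their increments by $h_k/\alpha\le\ell_k^2/\alpha$.

We check the hypotheses of Lemma 4.1. Condition (a) follows from the first coordinate, and (c) from the definitions. For (b), we have $|q_{k+1}-q_k|\le\omega(\ell_k)$. If $k=k_m$ for some $m$, then $|\beta_{k+1}-\beta_k|\lesssim\omega(\tau_m)=\omega(\ell_k)$. The only other changes of $\beta$ occur at $k=k_m-1$ with $m$ even, and have size $\eta_m\le\ell_k$. The rest of (b) follows from (11) and (12).

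Apply Lemma 2.3 and, in case (I), restore the linear function. We obtain $f$ with $f(x_k)=f_k$, $\nabla f(x_k)=G_k$ and property 1. Its derivative in the third variable is $\lesssim\omega(\tau_0)$ in absolute value. So $f\ge-C\theta(\tau_0)^2$ on $\Omega$: in case (I) because $f_k\ge-A\tau_0^2$, and in case (II) by Lemma 2.3. This is property 2.

*The run.* Suppose that the algorithm is at $x_k$ with $\alpha_k=\alpha$. Its first trial point is $x_{k+1}$, which is accepted by (11) and (12). By (13), $\alpha_{k+1}=\alpha$. Thus the algorithm generates $\{x_k\}$ without backtracking. For even $m$, the direction $(0,0,-1)$ is feasible at $x_{k_m+1}$. Hence $\pi_{k_m+1}\ge\omega(\tau_m)/\alpha=W(\xi_m)/\alpha$. □

**Proof of Theorem 4.1 in case (III).** Let $\Omega=R^2$, so that $d_k=-\alpha_kg_k$ and $\pi_k\asymp\|g_k\|$.

*Lengths, values and gradients.* To form the lengths $\ell_k$ of block $m$, take the list
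$$\min\{\omega^{[i]}(\xi_m),\theta^{[M-2-i]}(\xi_m)\},\qquad i=1,\dots,M-2,$$
and insert two copies of $\tau_m$ directly after a largest entry, which equals $\tau_m$. If $M=2$, the block consists of these two copies. Let $k_m$ be the index of the first inserted copy. As before, the last length of the block is $\xi_m$, $\ell_k\le\theta(\ell_{k+1})$ within a block, and $\ell_{k+1}\le\omega(\ell_k)$ for all $k$. In addition, $\ell_{k_m-1}\ge\tau_m$ whenever $k_m\ge1$.

Set $f_0=\rho_0$. For $k\ne k_m$ in block $m$, let $G_k=(-\ell_k,0)$ and define $f_{k+1}$ by (11). Let
$$G_{k_m}=(0,-\omega(\tau_m)),\qquad f_{k_m+1}=\rho_m-A\theta(\tau_m)^2.$$
Then $f_{mM}=\rho_m$, and $f_{k+1}\le\rho_{m+1}$ for $k$ in block $m$. So $R_k=\rho_m$ throughout that block.

*The run.* We define the points by running the algorithm on these data from $x_0=0$. For $k\ne k_m$, let $x_{k+1}$ be the first trial point. It is accepted because $\delta_k=\alpha_k\ell_k^2\le A\ell_k^2$.

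For $k=k_m$, give every trial point at distance greater than $\alpha_{\max}\tau_m$ from $x_k$ the value $\rho_m$ and the gradient $0$. These points are rejected. Let $x_{k+1}$ be the first trial point at distance at most $\alpha_{\max}\tau_m$. It is accepted because $\delta_k\le A\theta(\tau_m)^2$, and it satisfies $t_k\ge\min\{\alpha_{\min},\sigma_1\alpha_{\max}\}\tau_m$.

*Interpolation.* We have $t_k\asymp\ell_k$, and both coordinates of $x_k$ are nondecreasing. This gives (a) and (c) of Lemma 4.1. Condition (b) follows from the inequalities between consecutive lengths, except for the steps $k_m-1,k_m,k_m+1$, where we also use $\ell_k\ge\tau_m$. So (3) and (4) hold for pairs of iterates.

Let $z$ be a rejected point of block $m$, and let $z'$ be any other data point, from block $m'$. Let $\Sigma$ be the sum of the $\tau_j$ for $j$ between $m$ and $m'$ inclusive. We claim that $\|z-z'\|\gtrsim\Sigma$. If $z'$ is $x_{k_m}$ or a trial point of iteration $k_m$, the distance is at least $(1-\sigma_2)\alpha_{\max}\tau_m$. Otherwise the two first coordinates are separated by one of the horizontal steps $k_m\pm1$, and also by the steps $k_j+1$ for all $j$ strictly between $m$ and $m'$. Consecutive $\tau_j$ are comparable, so the claim follows. In particular, the data points are distinct.

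Put $l=\min\{m,m'\}$. The gradients at $z$ and $z'$ have norm $\lesssim\omega(\tau_l)$. The values in any block $j$ are within $A\theta(\tau_j)^2$ of $\rho_j$, and $\rho_j-\rho_{j+1}\le A\theta(\tau_j)^2$. Hence $|f_z-f_{z'}|\lesssim\omega(\tau_l)\Sigma$. Since $\tau_l\le\Sigma\lesssim\|z-z'\|$, conditions (3) and (4) hold for this pair too.

Lemma 2.3 now gives a function with properties 1 and 2 on which the algorithm performs the run described. Finally, $\pi_{k_m}\gtrsim\omega(\tau_m)=W(\xi_m)$. □

Replacing $\omega$ by $C\omega$, $C\ge1$, multiplies $W$ by at most $C^{M+1}$. The following corollary therefore matches Corollaries 3.1 and 3.2 up to constants.

**Corollary 4.1.** *With the parameters fixed above, the following hold in each of the cases* (I)–(III).

1. *Given a modulus $\omega$ and $\bar\Delta>0$, for all small $\varepsilon>0$ there is a problem with modulus $C\omega$ and $f(x_0)-\inf_\Omega f\le\bar\Delta$ on which $N(\varepsilon)\ge c\bar\Delta/[W^{-1}(C\varepsilon)]^2$.*
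2. *For $0<\nu\le1$ there is a problem with $\nu$-Hölder gradient and $\inf_\Omega f>-\infty$ on which $\sum_k\pi_k^q=\infty$ for every $0<q<p$.*
3. *For every $L\ge C$ there is a problem with $L$-Lipschitz gradient on which $\sum_{k>M}\pi_k^2\ge cL^\kappa(f(x_0)-\inf_\Omega f)>0$.*

**Proof.** For the first assertion, let $\xi=W^{-1}(2\varepsilon/c)$, with $c$ from Theorem 4.1. Take $\xi_m=\xi$ for $m\le J$ and $\xi_m=2^{J-m}\xi$ for $m>J$, where $J=\lfloor c'\bar\Delta/\xi^2\rfloor$. If $c'$ is a small constant and $\varepsilon$ is small, the initial gap is at most $\bar\Delta$. The even $m\in[2,J]$ give distinct indices $k>M$ with $\pi_k>\varepsilon$.

For the third assertion use a sequence of the same form with $\omega(t)=Lt/C$, a small $\xi$, and $J\ge2$ so large that $J\xi^2\ge\theta(S(\xi))^2$. The initial gap is $\lesssim J\xi^2$, while $\sum_{k>M}\pi_k^2\gtrsim JL^\kappa\xi^2$.

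For the second assertion take $\omega(t)=t+t^\nu$ and $\xi_m=\xi/(\sqrt{m+3}\,\log(m+3))$ with $\xi$ small. The gradient is bounded and has modulus $C\omega$, so it is globally $\nu$-Hölder. Since $W(t)$ has order $t^{2/p}$, the sum of $W(\xi_m)^q$ over even $m$ diverges for $q<p$. □

## 5. Final remarks

The estimates count all the iterates that are not approximately stationary. They are consistent with the smaller bounds of [7,11] for reaching the first approximately stationary iterate, because the examples need a large measure only once in every $2M$ iterations. We have found the exact dependence on the modulus and on $\varepsilon$ for each fixed $M$, but we have not optimized the dependence of the constants $c,C$ on the parameters. No convexity of $f$ is imposed in the examples, and better bounds may hold for convex objectives.
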